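# Key Influencers Without the Causal Graph: The Sample Complexity of Granger PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of ranking $G$ agents by the PageRank of their Granger causal graph, given one trajectory of a vector autoregression. The graph is directed and weighted, and it may be dense. We show that if the damping factor is $\alpha$ and the PageRank vector has Euclidean norm at most $\nu$, then

$$O\!\left(\frac{\nu^2\,\log G\,\log(2/\epsilon)}{(1-\alpha)^3\,\epsilon^2}\right)$$

time steps suffice to estimate every PageRank to within $\epsilon$. The estimator runs in linear time and estimates no edge. We prove a matching lower bound for every fixed $\alpha$, and a second one that also matches the factor $(1-\alpha)^{-3}$ in a high-dimensional regime. As a consequence, finding a dominant influencer whose PageRank is polynomially small in $G$ takes $\Theta(\log^2G)$ time steps. That many steps suffice even in networks where no unknown edge can be guessed until order $G$ steps have been observed.

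## 1 Introduction

A central purpose of causal modeling in social systems is to find out who drives the behavior of a community. Lozano and Sindhwani [14] proposed to do this by fitting a block sparse vector autoregression and applying PageRank [15] to the resulting causal graph. They called the score *GrangerPageRank*, and obtained a credible ranking of 9200 physicists from only 137 monthly observations. Their theorem concerns support recovery with a fixed design, and does not say when such a ranking can be trusted. This question connects two lines of work.

The first is *high-dimensional network estimation*. Sparse autoregressions can be learned from short trajectories [3, 11], and sparsity is a standard assumption when learning social influence [16]. The guarantees involve in-degrees, incoherence or spectral conditions, which influential nodes tend to spoil. For instance, the entrywise bound of [11] needs the transition matrix to have spectral norm below one, and a single node with many strong followers violates this. Moreover, a node can be influential through many edges that are each too weak to detect.

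The second is *blind centrality inference*, which ranks nodes without reconstructing the graph. The closest earlier works are those of Roddenberry and Segarra [17] and He and Wai [12]. They treat eigenvector centrality in undirected graphs from independent signals. The analysis of [17] rests on estimating a covariance matrix in spectral norm, which in general takes order $G$ samples. To our knowledge, the sample complexity of PageRank on an unknown directed network has not been determined.

We look for a theory that (a) assumes nothing about the shape of the graph, (b) remains informative when all PageRanks vanish as the community grows, and (c) is optimal. We work in the linear influence model, where PageRank is the total causal effect of an agent on the average opinion [9]. For (b), we measure errors against the Euclidean norm of the PageRank vector. This norm is known to govern aggregate volatility [1], and it can be as small as $G^{-1/2}$.

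We propose *Sequential Balancing Pursuit* (SBP), which attains the bound in the abstract (Theorem 1). It combines several existing ideas. It correlates current variables with a future outcome, as in local projections [13]. It removes confounding by balancing covariates in the maximum norm, as in [2]. It chooses its weights sequentially, as in online debiasing [7, 8], by an exponential potential argument in the style of defensive forecasting [5, 18]. The main difficulty is to control temporal dependence without thinning the trajectory, since thinning loses a logarithmic factor.

We then show that the bound is sharp. The factor $\log(2/\epsilon)$ comes from influence that is relayed with many different delays (Theorem 2). In particular, the usual rate $\sqrt{\log G/T}$ cannot be attained uniformly over networks. The factor $(1-\alpha)^{-3}$ comes from persistent common causes that are observed but cannot be located (Theorem 3). Finally, we apply these results to the search for key influencers.

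## 2 Influence Estimation in Vector Autoregressive Models

Let $G\ge2$, let $P$ be an unknown $G\times G$ row-stochastic matrix, and let $\alpha\in[1/2,1)$ be known. We observe $T$ consecutive states of the stationary process

$$x_t=Ax_{t-1}+e_t,\qquad A=\alpha P,\qquad e_t\ \text{i.i.d. }N(0,I). \tag{1}$$

Node $j$ Granger-causes node $i\ne j$ exactly when $P_{ij}>0$. With $v=(1/G,\dots,1/G)^\top$, the PageRank vector of this graph is

$$\pi=(1-\alpha)\sum_{h\ge0}(A^\top)^hv .$$

Thus $\pi_j/(1-\alpha)$ is the cumulative effect on the community average of a unit shock at node $j$.

Let $T^*=T^*(G,\alpha,\nu,\epsilon)$ be the least $T$ for which some estimator satisfies $\|\hat\pi-\pi\|_\infty\le\epsilon$ with probability at least $2/3$, for every $P$ with $\|\pi\|_2\le\nu$.

We write $L=1/(1-\alpha)\ge2$ and $\lambda=\log(2G)$. The symbols $C$ and $\lesssim$ involve only absolute constants. The $\sigma$-field $\mathcal F_t$ is generated by the innovations up to time $t$.

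The rows of $A^h$ have $\ell_1$ norm $\alpha^h$, so each coordinate of $A^he_t$ has standard deviation at most $\alpha^h$. Expanding $x_t=\sum_hA^he_{t-h}$ gives, for each node $k$ and each finite sequence $(f_t)$,

$$\operatorname{Var}(x_{t,k})\le L,\qquad \operatorname{sd}\Big(\sum_tf_tx_{t,k}\Big)\le L\|f\|_2. \tag{2}$$

### 2.1 Sequential Balancing Pursuit

Fix a horizon $H\ge1$ and define

$$y_t=(1-\alpha)\sum_{h=1}^Hv^\top x_{t+h},\qquad \pi_H=(1-\alpha)\sum_{h=0}^{H-1}(A^\top)^hv .$$

Put $a=\mathbb E[y_tx_{t+1}]$, $b=\mathbb E[y_tx_t]$, $M^2=\mathbb Ey_t^2$ and $\Gamma=\operatorname{Cov}(x_t)$. Since $\mathbb E[y_t\mid\mathcal F_{t+1}]=\pi_H^\top x_{t+1}$, we have $a=\Gamma\pi_H$ and $b=\Gamma A^\top\pi_H$. The equation $\Gamma=A\Gamma A^\top+I$ then yields

$$\pi_H=a-Ab. \tag{3}$$

The vectors $a$ and $b$ are easy to estimate. It remains to apply the unknown matrix $A$ to one vector. We do so by writing $b$ approximately as a weighted average of observed states, and then advancing each state by one time step.

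Index the observations by $t=-n-H+1,\dots,n+1$, so that $T=2n+H+1$.

**Covariance Estimation:** Let $\hat a$, $\hat b$ and $\hat M^2$ be the averages of $y_tx_{t+1}$, $y_tx_t$ and $y_t^2$ over $-n-H<t\le-H$. They are $\mathcal F_0$-measurable.

**Sequential Balancing:** Set

$$\kappa=\sqrt{\frac n{L\lambda}},\qquad \eta=\frac1{L\kappa},\qquad u_t=\frac{x_t}{\sqrt L},\qquad \hat c=\frac{\hat b}{\hat M\sqrt L}.$$

Let $[\,\cdot\,]$ denote coordinatewise clipping to $[-\sqrt\kappa,\sqrt\kappa]$. Extend each $f\in\mathbb R^G$ to the indices $\pm1,\dots,\pm G$ by $f_{-k}=-f_k$. Start from the residual $R_0=0$. Let $q_t$ be the probability vector on these $2G$ indices with $q_{t,k}\propto\exp(\eta R_{t,k})$. For $t=1,\dots,n$, compute

$$\xi_t=\sum_kq_{t-1,k}[u_{t,k}],\qquad V_t=\sum_kq_{t-1,k}[u_{t,k}]^2,$$

$$w_t=\left[\frac{\kappa\,\xi_t}{2(1+V_t)}\right],\qquad R_t=R_{t-1}+\hat c-w_t[u_t].$$

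The output is

$$\hat\pi=\hat a-\frac{\hat M}n\sum_{t=1}^nw_tx_{t+1}. \tag{4}$$

The procedure takes $O(GT)$ operations and does not need $\nu$. Note that $w_t$ is $\mathcal F_t$-measurable and minimizes $-w\xi_t+w^2(1+V_t)/\kappa$ over $|w|\le\sqrt\kappa$.

### 2.2 Theoretical Performance Guarantees for SBP

We begin with the covariance estimation step.

**Lemma 1.** *We have $M^2\le H\|\pi\|_2^2$. Moreover, there is an event $\mathcal E\in\mathcal F_0$ of probability at least $0.95$ on which*

$$M/100\le\hat M\le10M,\qquad \|\hat a-a\|_\infty+\|\hat b-b\|_\infty\lesssim ML\sqrt{\lambda/n}=M\sqrt L/\kappa .$$

*Proof.* For $i\ge0$, the coefficient of $e_{t+H-i}$ in $y_t$ is

$$\theta_i=(1-\alpha)\sum_{r=\max(0,\,i-H+1)}^{i}(A^\top)^rv .$$

We have $0\le\theta_i\le\pi$ entrywise and $\sum_i\theta_i=H\pi$. Hence $M^2=\sum_i\|\theta_i\|_2^2\le H\|\pi\|_2^2$.

Over the $n$ times used, write $(y_t)=Yg$ and $(x_{t,k})=X_kg$ with $g$ standard Gaussian, and put $Q_k(g)=\langle Yg,X_kg\rangle$. Let $g'$ be an independent copy of $g$. Jensen's inequality and the rotation $(g,g')\mapsto(g+g',g-g')/\sqrt2$ give

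$$\mathbb E\max_k|Q_k(g)-\mathbb EQ_k|\le\mathbb E\max_k|Q_k(g)-Q_k(g')|\le2\,\mathbb E\max_k|\langle Yg,X_kg'\rangle| .$$

Given $g$, each inner product on the right is Gaussian with standard deviation at most $L\|Yg\|_2$, by (2). Since $\mathbb E\|Yg\|_2\le M\sqrt n$, we get $\mathbb E\|\hat b-b\|_\infty\le2ML\sqrt{2\lambda/n}$. The same bound holds for $\hat a$. By Markov's inequality, each error exceeds 100 times this bound with probability at most $0.01$.

Finally, $\hat M^2/M^2$ is a convex combination of independent $\chi^2_1$ variables. It exceeds 100 with probability at most $0.01$. It is below $u$ with probability at most $e^{\theta u}(1+2\theta)^{-1/2}\le\sqrt{eu}$, where $\theta=1/(2u)$. Take $u=10^{-4}$. $\square$

**Theorem 1.** *For every $P$, every $H\ge1$ and every $n\ge CL\lambda$, with probability at least $0.9$,*

$$\|\hat\pi-\pi\|_\infty\le CL\|\pi\|_2\sqrt{H\lambda/n}+\alpha^H. \tag{5}$$

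*Consequently, for $0<\epsilon\le\nu\le1$,*

$$T^*\le C\,\frac{\nu^2\log G\,\log(2/\epsilon)}{(1-\alpha)^3\epsilon^2}. \tag{6}$$

*Proof.* Write $\mathbb E'X=\mathbb E[1_{\mathcal E}X]$, $c=b/(\hat M\sqrt L)$ and $D_t=R_t-R_{t-1}$. By (2), $\|b\|_\infty\le M\sqrt L$. So on $\mathcal E$ we have $\|\hat c-c\|_\infty\lesssim1/\kappa$ and $\|\hat c\|_\infty\lesssim1$. The condition on $n$ lets us assume $\|\hat c\|_\infty\le\kappa$. Therefore, on $\mathcal E$,

$$\eta\|D_t\|_\infty\le2/L\le1,\qquad q_{t,k}\le e^{4/L}q_{t-1,k}. \tag{7}$$

For $t<0$ let $q_t=q_0$, the uniform vector.

*Step 1: moments under the adaptive weights.* For a random vector $F$, define

$$\|F\|_{t,p}=\Big(\mathbb E'\sum_kq_{t-1,k}|F_k|^p\Big)^{1/p}.$$

This is an $L^p$ norm for a measure of mass at most one. We claim that

$$\|A^ru_t\|_{t,8}\lesssim\alpha^r\qquad(r\ge0,\ 1\le t\le n). \tag{8}$$

Let $\ell=\lceil L\rceil$ and split $A^ru_t=\sum_{i\ge0}g_i$, where

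$$g_i=L^{-1/2}\sum_{i\ell\le h<(i+1)\ell}A^{r+h}e_{t-h}.$$

The Gaussian vector $g_i$ is independent of $q_{t-(i+1)\ell}$, and its coordinates have standard deviation at most $\alpha^{r+i\ell}$. By (7), $q_{t-1}\le e^{4(i+1)\ell/L}q_{t-(i+1)\ell}$ on $\mathcal E$. We make this replacement and then drop the indicator of $\mathcal E$. As $\alpha\le e^{-1/L}$,

$$\|g_i\|_{t,8}\lesssim e^{(i+1)\ell/(2L)}\alpha^{r+i\ell}\lesssim\alpha^re^{-i/2}.$$

Summing over $i$ proves (8).

*Step 2: comparison with ideal weights.* Let $z_t=\mathbb E[y_t\mid\mathcal F_t]$ and $\zeta_t=z_t/\hat M$. The variable $z_t$ is Gaussian with variance at most $M^2$, and $\mathbb E[z_tx_t]=b$. In particular $\mathbb E'\zeta_t^8\lesssim1$.

Define $\Phi_t=\eta^{-1}\log\sum_ke^{\eta R_{t,k}}$. Then $\Phi_t\ge\|R_t\|_\infty$ and $\Phi_0=\lambda/\eta=n/\kappa$. We use (7), the inequality $e^x\le1+x+x^2$ for $|x|\le1$, and $2\eta\le1/\kappa$. On $\mathcal E$ they give

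$$\Phi_t-\Phi_{t-1}\le\langle q_{t-1},\hat c\rangle-w_t\xi_t+\frac{C+w_t^2V_t}\kappa .$$

Add $w_t^2/\kappa$ to both sides. By the minimizing property of $w_t$, we may then replace it on the right by $[\zeta_t]$:

$$\Phi_t-\Phi_{t-1}+\frac{w_t^2}\kappa\le\big\langle q_{t-1},\,\hat c-[\zeta_t][u_t]\big\rangle+\frac{C+\zeta_t^2(1+V_t)}\kappa .$$

For real numbers, $|\zeta u-[\zeta][u]|\le(|\zeta|^3|u|+|\zeta||u|^3)/\kappa$. Put $B_t=c-\zeta_tu_t$. Hölder's inequality and (8) now give

$$\mathbb E'\Phi_n+\frac1\kappa\sum_{t=1}^n\mathbb E'w_t^2\le\frac{Cn}\kappa+\sum_{t=1}^n\mathbb E'\langle q_{t-1},B_t\rangle . \tag{9}$$

*Step 3: temporal dependence.* We treat the last sum by martingale approximation in the manner of Gordin [10]. By symmetry, $\langle q_0,B_t\rangle=0$. Telescoping $q_{t-1}-q_0$ and conditioning gives

$$\sum_{t=1}^n\mathbb E'\langle q_{t-1},B_t\rangle=\sum_{\tau=1}^{n-1}\mathbb E'\langle q_\tau-q_{\tau-1},h_\tau\rangle,\qquad h_\tau=\sum_{r=1}^{n-\tau}\mathbb E[B_{\tau+r}\mid\mathcal F_\tau].$$

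Let $z_{\tau,r}=\mathbb E[z_{\tau+r}\mid\mathcal F_\tau]$, a Gaussian variable of variance at most $M^2$. The pair $(z_{\tau+r}-z_{\tau,r},\ u_{\tau+r}-A^ru_\tau)$ is centered and independent of $\mathcal F_\tau$. Hence

$$\mathbb E[B_{\tau+r}\mid\mathcal F_\tau]=\frac{\mathbb E[z_{\tau,r}A^ru_\tau]-z_{\tau,r}A^ru_\tau}{\hat M}.$$

By (8) and Hölder's inequality, this vector has $\|\cdot\|_{\tau,4}$ norm at most $C\alpha^r$. Thus $\|h_\tau\|_{\tau,4}\lesssim L$.

By (7), on $\mathcal E$,

$$|q_{\tau,k}-q_{\tau-1,k}|\lesssim\eta\,q_{\tau-1,k}\Big(|D_{\tau,k}|+\sum_jq_{\tau-1,j}|D_{\tau,j}|\Big).$$

The Cauchy–Schwarz inequality then gives

$$|\langle q_\tau-q_{\tau-1},h_\tau\rangle|\lesssim\eta\big(1+|w_\tau|\sqrt{V_\tau}\big)\Big(\sum_kq_{\tau-1,k}h_{\tau,k}^2\Big)^{1/2}.$$

Apply Hölder's inequality with exponents $2,4,4$, and note that $\mathbb E'V_\tau^2\lesssim1$ by (8). Since $\eta L=1/\kappa$,

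$$\mathbb E'|\langle q_\tau-q_{\tau-1},h_\tau\rangle|\le\frac C\kappa\Big(1+\sqrt{\mathbb E'w_\tau^2}\Big)\le\frac{C'}\kappa+\frac{\mathbb E'w_\tau^2}{2\kappa}.$$

The last term is absorbed by the left side of (9). We conclude that

$$\mathbb E'\|R_n\|_\infty\lesssim n/\kappa,\qquad \mathbb E'\sum_tw_t^2\lesssim n. \tag{10}$$

*Step 4: removing the clipping.* Let $\rho_k^2=\sum_{t=1}^n(u_{t,k}-[u_{t,k}])^2$. Since $|u-[u]|\le|u|^3/\kappa$, we have $\mathbb E\rho_k^2\le15n/\kappa^2$. Also, $\rho_k$ is a 1-Lipschitz function of $(u_{t,k})_t$, whose covariance has norm at most $L$ by (2). Gaussian concentration gives

$$\mathbb E\max_k\rho_k^2\lesssim n/\kappa^2+L\lambda=2n/\kappa^2 .$$

Together with (10) and the Cauchy–Schwarz inequality, this yields

$$\mathbb E'\Big\|c-\frac1n\sum_tw_tu_t\Big\|_\infty\lesssim\frac1\kappa. \tag{11}$$

*Step 5: conclusion.* By (3) and (4),

$$\hat\pi-\pi_H=(\hat a-a)+\hat M\sqrt L\,A\Big(c-\frac1n\sum_tw_tu_t\Big)-\frac{\hat M}n\sum_tw_te_{t+1}.$$

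The matrix $A$ contracts the maximum norm. So by Lemma 1 and (11), the first two terms contribute at most $CM\sqrt L/\kappa$ to $\mathbb E'\|\hat\pi-\pi_H\|_\infty$.

For the third term, $1_{\mathcal E}w_t$ is $\mathcal F_t$-measurable. For each signed index $k$ and each $\theta>0$, it follows that

$$\mathbb E\exp\Big(1_{\mathcal E}\sum_t\big(\theta w_te_{t+1,k}-\theta^2w_t^2/2\big)\Big)\le1 .$$

Sum over $k$, apply Jensen's inequality and take $\theta=\sqrt{\lambda/n}$. With (10), this gives

$$\mathbb E'\Big\|\sum_tw_te_{t+1}\Big\|_\infty\le\frac\lambda\theta+\frac\theta2\,\mathbb E'\sum_tw_t^2\lesssim\sqrt{n\lambda}.$$

Altogether $\mathbb E'\|\hat\pi-\pi_H\|_\infty\lesssim ML\sqrt{\lambda/n}$. Markov's inequality, Lemma 1 and $\|\pi-\pi_H\|_1=\alpha^H$ prove (5).

For (6), take $H=\lceil L\log(2/\epsilon)\rceil$ and let $n$ be a large constant multiple of $L^2H\lambda\nu^2/\epsilon^2$. $\square$

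Note that the proof applies to any probability vector $v$, so it covers personalized PageRank. It also applies to a noise covariance $0\prec\Sigma\preceq I$, in which case (3) becomes $\Sigma\pi_H=a-Ab$. If the precision matrix is given as input, as in [14], multiplying (4) by it estimates $\pi$. The first term of (5) is then multiplied by the largest absolute row sum of $\Sigma^{-1}$.

## 3 Lower Bounds from Relayed and Hidden Influence

### 3.1 Model Formulation

We use the random walk description of PageRank. A walk starts at a uniform node. At each step it stops with probability $1-\alpha$, and otherwise it moves according to $P$. Then $\pi$ is the law of its endpoint.

A node *reads* a set $U$ with weight $p$ if its row of $P$ puts $p/|U|$ on each member of $U$. The weight is 1 when it is not specified. Write $\bar x_t(U)$ for the average of $x_t$ over $U$. Our networks are built from three components.

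**The crowd:** This is a set $O$ of at least $G/4$ nodes, each of which reads itself. Its average has variance at most $4L/G$. Nodes with no other role belong to the crowd, and any unassigned row weight is spent reading $O$.

**Relays:** A relay of width $m\le G/4$ for node $j$ consists of $D_{j,0}=\{j\}$ and disjoint layers $D_{j,1},D_{j,2},\dots$ of $m$ nodes. Each node of $D_{j,r}$ reads $D_{j,r-1}$. Thus

$$\bar x_t(D_{j,r})=\alpha^rx_{t-r,j}+(\text{relay noise of variance at most }L/m). \tag{12}$$

**Editors and followers:** The editors are $s$ nodes with identical rows. The followers read the set of editors, and nobody reads the followers.

To bound $\|\pi\|_2$, we split the walks into groups and use the triangle inequality. A group of mass at most $p$, spread evenly within sets of size at least $m$, contributes at most $p/\sqrt m$.

### 3.2 Optimality for Every Fixed Damping Factor

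**Theorem 2.** *For each $\alpha$ there is $c_\alpha>0$ such that the following holds for all sufficiently large $G$. If $20G^{-1/2}\le\nu\le1$ and $G^{-2}\le\epsilon\le c_\alpha\nu$, then*

$$T^*\ge c_\alpha\,\frac{\nu^2\log G\,\log(2/\epsilon)}{\epsilon^2}.$$

Since $\|\pi\|_2\ge G^{-1/2}$ always holds, this covers the whole range of $\nu$ up to a constant.

*Proof.* Set

$$s=\lceil16/\nu^2\rceil,\quad J=\lceil G^{1/8}\rceil,\quad m=\lceil G^{1/4}\rceil,\quad \ell=\Big\lfloor\frac{\log(1/\epsilon)}{16\log(1/\alpha)}\Big\rfloor,\quad \theta=\frac{48\epsilon}\ell .$$

For small $c_\alpha$ we have $\ell\asymp_\alpha\log(2/\epsilon)$. Also $\alpha^{-\ell}\le\epsilon^{-1/16}\le\sqrt m$.

Take $s$ editors, $\lceil G/4\rceil$ followers and $J$ candidates. Each candidate reads itself and has a relay with $\ell$ layers of width $m$. The candidates and relays occupy at most $\sqrt G$ nodes.

In the network $P_0$, the editors read the crowd. In $P_j$, for $1\le j\le J$, they read $D_{j,r}$ with weight $\theta\alpha^{-r}$ for each $1\le r\le\ell$. These weights sum to at most $48\epsilon\alpha^{-\ell}\le48\epsilon^{15/16}\le1$.

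*Norm.* Walks that start at a candidate or in a relay contribute at most $G^{-1/2}$ to $\|\pi\|_2$. The other walks fall into three groups.

- Those that end at an editor, at a follower or in the crowd contribute at most $s^{-1/2}\le\nu/4$.
- Those that end at $j$ contribute at most $\theta\ell=48\epsilon$.
- Those that end in a relay layer contribute at most $48\epsilon\alpha^{-\ell}/\sqrt m\le48\epsilon$.

Hence $\|\pi\|_2\le\nu$ if $c_\alpha\le1/200$.

*Separation.* In $P_j$, the walk starts at a follower and ends at $j$ with probability at least $\alpha^2\theta\ell/4\ge3\epsilon$. In the other networks, only walks that start at $j$ or in its relay can end at $j$, and these behave as they do in $P_j$. So the $J$ PageRank vectors are $3\epsilon$-separated, and an $\epsilon$-accurate estimate identifies $j$.

*Information.* The candidates, relays and crowd have the same joint law under $P_j$ and $P_0$. Given their paths, the mean of each editor at time $t+1$ differs between the two networks by

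$$\alpha\theta\sum_{r=1}^\ell\alpha^{-r}\big(\bar x_t(D_{j,r})-\bar x_t(O)\big).$$

By (2) and (12), the standard deviation of this difference is at most

$$\theta L\sqrt\ell+2\theta L\alpha^{-\ell}\sqrt{L/m}\le3\theta L^{3/2}\sqrt\ell .$$

In both networks, the followers at times $1,\dots,T$ are generated in the same way from the editors at times $0,\dots,T-1$. So the Kullback–Leibler divergence between the laws of the data is at most

$$\tfrac92(T+1)\,s\,\theta^2L^3\ell\ \lesssim\ \frac{L^3T\epsilon^2}{\nu^2\ell}.$$

By Fano's inequality, identifying $j$ with probability $2/3$ requires this bound to be at least $\frac23\log J-\log2$. The theorem follows. $\square$

### 3.3 Optimality in the Damping Factor

The next construction hides a common cause among many observed nodes. We use a second moment argument of a kind that is standard in sparse regression; see for example [4].

**Lemma 2.** *Let $X_1,\dots,X_s$ be i.i.d. centered Gaussian vectors, $I$ a uniform $K$-subset of $\{1,\dots,s\}$, and $e$ a standard Gaussian vector, all independent. For a fixed matrix $B$, let $Y=\sum_{k\in I}BX_k+e$ and $\tau=\mathbb E\|BX_1\|_2^2$. Then the $\chi^2$ divergence of the law of $(X,Y)$ from the product $Q$ of its marginals is at most $\exp(K^2e^\tau/s)-1$.*

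*Proof.* For fixed $I$, the likelihood ratio with respect to $Q$ is $\Lambda_I=p(Y\mid X_I)/p(Y)$. Let $I'$ be another $K$-subset and put $S=I\cap I'$. Under $Q$, given $(Y,X_S)$, the ratios $\Lambda_I$ and $\Lambda_{I'}$ are independent with common mean $p(Y\mid X_S)/p(Y)$.

For a Gaussian pair with canonical correlations $r_i$, the ratio of the joint density to the product density has second moment $\prod_i(1-r_i^2)^{-1}$ under the product law. Therefore, with covariances computed for fixed $I$,

$$\mathbb E_Q[\Lambda_I\Lambda_{I'}]=\frac{\det\operatorname{Cov}(Y)}{\det\operatorname{Cov}(Y\mid X_S)}\le e^{\tau|S|}.$$

The inequality holds because the conditional covariance dominates the identity, and the difference of the two covariances has trace $\tau|S|$.

Now let $I'$ be uniform. It contains any given $i$-subset of $I$ with probability at most $(K/s)^i$. Expanding $e^{\tau|S|}=\prod_{k\in I}(1+(e^\tau-1)1_{k\in I'})$ gives $\mathbb Ee^{\tau|S|}\le(1+Ke^\tau/s)^K$. $\square$

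**Theorem 3.** *For each $\gamma\in(0,1/2)$ there are $c_\gamma>0$ and $G_\gamma$, independent of $\alpha$, such that the following holds. If $G\ge G_\gamma$, $20G^{-1/2}\le\nu\le G^{-\gamma}$, $\epsilon\le10^{-4}\nu$ and $L\nu/\epsilon\le G^{\gamma/400}$, then*

$$T^*\ge c_\gamma\,\frac{\nu^2\log G}{(1-\alpha)^3\epsilon^2}\,\min\Big\{\log G,\ \frac{\nu^2}{\epsilon^2}\Big\}.$$

In this range $\log(2/\epsilon)\asymp_\gamma\log G$. So when also $\epsilon\le\nu/\sqrt{\log G}$, the bound (6) is sharp in all four parameters at once.

*Proof.* We build two families of networks. In one, the editors read a suspect node. In the other, they read the suspect's sources.

*Step 1: parameters.* Put $\rho=\nu/\epsilon$ and $g=G^{\gamma/100}\le G^{1/200}$, so that $L\rho\le g^{1/4}$. Set

$$\ell=\lceil L\log g\rceil,\qquad s=\lceil g^{12}\rceil,\qquad m=\lceil G^{1/3}\rceil,$$

$$\varphi=\min\Big\{\sqrt{\ell/L},\ \frac\rho{960}\Big\},\qquad K=\Big\lfloor\frac{\alpha^2L^2\varphi\rho}{480}\Big\rfloor,\qquad \delta=\frac{\alpha^2L^2}K .$$

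For large $G$ these satisfy

$$\varphi\ge1,\qquad \frac{480}\rho\le\varphi\delta\le\varphi^2\delta\le1,\qquad 5L\le K\le g,\qquad \alpha^\ell\le\frac1g,\qquad \alpha^{-3\ell}\le g^5. \tag{13}$$

Let $T_0=K^2L^{-1}\log g$. Then $T_0\gtrsim L^3\varphi^2\rho^2\log g$, which has the order claimed in the theorem. Suppose that $T\le T_0$, and put $T'=T+6\ell$. We have $T'\le2T_0\le g$. Below, $o(1)$ is uniform as $G\to\infty$ with $\gamma$ fixed.

*Step 2: two descriptions of one process.* We first define an ideal *core*, which is an autoregression with several lags. It has a suspect $*$, two pools of $s$ nodes each, and $s$ editors. All its innovations are independent standard Gaussians.

Let $\beta\in(0,\alpha)$ solve $(1-\beta)^2/\beta=((1-\alpha)^2+\alpha^2/K)/\alpha$, and put $\sigma^2=\alpha/\beta\ge1$. Then

$$|1-\alpha z|^2+\alpha^2/K=\sigma^2|1-\beta z|^2\qquad(|z|=1).$$

The pool nodes $X_k$ and $X'_k$ are independent AR(1) processes with coefficients $\alpha$ and $\beta$ respectively. Given $K$-subsets $I$ and $I'$ of the two pools, define

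$$Z_t=\frac\alpha K\sum_{k\in I}X_{t-1,k},\qquad U_t=\frac\alpha{K\sigma}\sum_{k\in I'}X'_{t-1,k},\qquad x_{t,*}=Z_t+e_{t,*}.$$

Normalize spectral densities so that unit white noise has density 1. Then $Z$ has density $f=\alpha^2/(K|1-\alpha z|^2)$, and $U$ has density

$$W=\frac{\alpha^2}{K\sigma^2|1-\beta z|^2}=\frac f{1+f}.$$

Viewed as a filter, $W$ is the Wiener filter for $Z$ given $x_*$. The error $Z-Wx_*$ is independent of $x_*$ and has density $f-f^2/(1+f)=W$. Hence

$$(x_*,\,Z)\overset d=(x_*,\,Wx_*+U). \tag{14}$$

The coefficients of $W$ are positive, proportional to $\beta^{|r|}$, and sum to $\delta/(1+\delta)$. Let $W_\ell$ retain those with $|r|\le\ell$. The discarded coefficients sum to at most $\delta/g$. The retained ones sum to a number in $[\delta/4,\delta]$.

Define the delayed filter $(Fu)_t=(\varphi/\ell)\sum_{r=\ell+1}^{2\ell}u_{t-r}$. Each editor $i$ obeys $x_{t,i}=\mu_t/\sqrt s+e_{t,i}$, where

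$$\mathsf H_0:\ \mu=FZ,\qquad\qquad \mathsf H_1:\ \mu=F(W_\ell x_*+U).$$

The delay makes both rules causal. Under either hypothesis, the core equations have the form

$$x_{t,i}=\sum_k\sum_{r=1}^{3\ell}b_{ik}(r)x_{t-r,k}+e_{t,i},\qquad b_{ik}(r)\ge0,\qquad \sum_{k,r}b_{ik}(r)\alpha^{-r}\le1. \tag{15}$$

For an editor, the last sum is at most $2\varphi g^5/\sqrt s\le1$. For the other nodes the inequality is immediate.

*Step 3: the ideal cores are indistinguishable.* Draw $I$ and $I'$ uniformly and independently, and observe the core on the window $[1-3\ell,T]$. The editors can be replaced by their normalized sum $\mu+\bar e$, where $\bar e$ is unit white noise. Indeed, their orthogonal contrasts are independent noise under both hypotheses.

A pool node has variance at most $L$ and spectral density at most $L^2$. After filtering by $F$, its variance is therefore at most $L^2\varphi^2/\ell\le L$.

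Under $\mathsf H_0$, apply Lemma 2 to the first pool with $Y=(x_*,\,FZ+\bar e)$ on the window. The second pool is already independent of the rest.

Under $\mathsf H_1$, the data are a function of two independent pairs. One is the first pool together with $x_*$ on $[1-6\ell,T]$. The other is the second pool together with $FU+\bar e$ on the window. Apply Lemma 2 to each pair.

In all three applications, the pool paths are taken on a finite interval that contains every lag needed. We have $\tau\le2T'L/K^2\le4\log g$, so $K^2e^\tau/s\le g^{-6}$. Thus under either hypothesis, up to $o(1)$ in total variation, the pools are independent of $(x_*,\mu+\bar e)$.

It remains to compare the two laws of this last pair. Since $\operatorname{Var}(x_{t,*})\le2$, replacing $W_\ell$ by $W$ changes $\mu_t$ by a variable of standard deviation at most $\sqrt2\varphi\delta/g\le\sqrt2/g$. The noise $\bar e$ is independent of this change, so the cost in Kullback–Leibler divergence is at most $T'/g^2=o(1)$. After the replacement, the two laws agree by (14).

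*Step 4: realizing the core in model (1).* Give each core node a relay with $3\ell$ layers of width $m$. The core and relays occupy at most $\sqrt G$ nodes. Let core node $i$ read $D_{k,r-1}$ with weight $b_{ik}(r)\alpha^{-r}$, as (15) permits. Add $pG$ followers, where

$$\nu L\sqrt s/20\le p\le\nu L\sqrt s/10 .$$

Here $p\le1/4$ because $\nu\le g^{-100}$. The remaining nodes form the crowd.

By (12), the core of this network satisfies (15) with an extra additive term. That term depends only on innovations outside the core, and its standard deviation is at most $\sqrt{L/m}$. Since $\sum_{k,r}b_{ik}(r)\le\alpha$, the actual core equals the ideal core plus an independent perturbation with coordinate variances at most $L^3/m$.

Let $n_0=3s+1$ be the size of the core. On the unit circle, its autoregressive polynomial has absolute row sums at most 2, and hence spectral norm at most $2\sqrt{n_0}$. So the covariance of the ideal core on any window is at least $1/(4n_0)$ times the identity.

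Condition on the innovations outside the core. The perturbation is then a shift of the mean, and its expected cost in Kullback–Leibler divergence on $[1-3\ell,T]$ is at most

$$2n_0^2T'L^3/m\lesssim g^{26}G^{-1/3}=o(1).$$

The data $x_1,\dots,x_T$ are a function of those innovations and of the core on this window. The function does not depend on the hypothesis or on $I,I'$. By Step 3, the two mixtures of network laws are within $o(1)$ in total variation.

*Step 5: the PageRanks.* A walk at core node $i$ makes its next visit to the core at node $k$ with probability $\sum_rb_{ik}(r)$.

Walks that start in the core or relays contribute at most $G^{-1/2}$ to $\|\pi\|_2$. Other walks that end in the crowd or at a follower contribute at most $3G^{-1/2}$. All remaining walks start at a follower, and they contribute as follows.

| Endpoint | Mass at most | Contribution at most |
|---|---|---|
| editors | $p/L$ | $p/(L\sqrt s)$ |
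| relay layers | $p$ | $p/\sqrt m$ |
| suspect | $p\varphi\delta/(L\sqrt s)$ | $\nu\varphi\delta/10$ |
| each of $I$ and $I'$ | $p\varphi\alpha/\sqrt s$ | $\nu\varphi\sqrt\delta/10$ |

By (13) and $L\sqrt s\le\sqrt m$, each of these five contributions is at most $\nu/10$. Hence $\|\pi\|_2\le\nu$ for every network constructed.

Under $\mathsf H_0$, only walks that start at the suspect or in its relay can end at the suspect. Their contribution is the same in all the networks. Under $\mathsf H_1$, the followers add at least

$$p\,\alpha\cdot\frac{\varphi\delta}{4\sqrt s}\cdot\frac1L\ \ge\ \frac{\nu\varphi\delta}{160}\ \ge\ 3\epsilon$$

to $\pi_*$. An estimator that is $\epsilon$-accurate with probability $2/3$ would therefore force the two mixtures to have total variation distance at least $1/3$. This contradicts Step 4, so $T^*>T_0$. $\square$

### 3.4 Application: Key Influencers in Large Communities

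**Finding a dominant influencer:** The results above determine how long a community must be observed to identify its leader.

**Corollary 1.** *Fix $\alpha$ and a sufficiently small $c>0$. Let $G$ be large and $20G^{-1/2}\le\nu\le c$. Consider the networks with $\|\pi\|_2\le\nu$ whose largest PageRank exceeds all others by at least $c\nu$. Identifying the top node with probability $2/3$ takes $\Theta(\log G\,\log(1/\nu))$ time steps.*

*Proof.* For the upper bound, use Theorem 1 with $\epsilon=c\nu/3$. For the lower bound, use the networks $P_j$ of Theorem 2 with $\epsilon=c\nu$. There $\pi_j\ge3\epsilon$, while every other PageRank is at most

$$(1+\ell m)/G+1/s+48\epsilon/\sqrt m\le2\epsilon .$$

The Fano argument in that proof bounds the probability of identifying $j$. $\square$

For $\nu=G^{-\gamma}$ with $0<\gamma<1/2$, the answer is $\Theta(\log^2G)$.

**Ranking before any edge is visible:** Split the community into equal groups of writers, readers and crowd. Each writer reads itself. Every reader–writer pair is an edge independently with probability $1/2$. An edge has weight $1/G$, except that the edges of one unknown writer $j^*$ have weight $1/\sqrt G$. Readers spend their remaining weight on the crowd.

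**Corollary 2.** *For large $G$, SBP identifies $j^*$ with probability at least $2/3$ from $CL^3\log^2G$ time steps. For each reader–writer pair, no method decides whether it is an edge with success probability above $\frac12+\frac12\sqrt{TL/G}$.*

*Proof.* With probability tending to one, $j^*$ has at least $G/10$ readers, and then $\pi_{j^*}\ge1/(20\sqrt G)$. Every other PageRank is at most $2/G$, and $\|\pi\|_2\le3/\sqrt G$. Apply Theorem 1 with $\epsilon=1/(50\sqrt G)$.

For the second claim, reveal $j^*$, all other edges, and the paths of the writers and the crowd. Switching one edge changes only the conditional mean of one reader, by a variable of variance at most $4L/G$. The Kullback–Leibler divergence is thus at most $2TL/G$, and Pinsker's inequality [6] completes the proof. $\square$

## 4 Conclusion and Perspectives

We have determined the sample complexity of Granger PageRank on arbitrary directed networks for every fixed damping factor, and its dependence on the damping factor in a high-dimensional regime. The Euclidean norm of the PageRank vector sets the difficulty, and no sparsity is needed. Finding a key influencer can take polylogarithmic time in $G$ when finding any one of its edges takes linear time.

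The results assume linear Gaussian dynamics, a known noise covariance, and nonnegative coefficients whose common row sum is the damping factor. The exact dependence on $\alpha$ outside the matching range of Theorem 3 remains open. Other natural directions are unknown error covariances, the undamped case $\alpha=1$, and rankings built from norms of signed coefficient blocks, as arise in the multivariate setting of [14].

## References

[1] D. Acemoglu, V. M. Carvalho, A. Ozdaglar, and A. Tahbaz-Salehi. The network origins of aggregate fluctuations. *Econometrica*, 80(5), 2012.

[2] S. Athey, G. W. Imbens, and S. Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B*, 80(4), 2018.

[3] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43(4), 2015.

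[4] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45(2), 2017.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[7] Y. Deshpande, A. Javanmard, and M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *Journal of the American Statistical Association*, 118, 2023.

[8] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy. Accurate inference for adaptive linear models. In *ICML*, 2018.

[9] N. E. Friedkin. Theoretical foundations for centrality measures. *American Journal of Sociology*, 96(6), 1991.

[10] M. I. Gordin. The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR*, 188, 1969.

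[11] F. Han, H. Lu, and H. Liu. A direct estimation of high dimensional stationary vector autoregressions. *Journal of Machine Learning Research*, 16, 2015.

[12] Y. He and H.-T. Wai. Estimating centrality blindly from low-pass filtered graph signals. arXiv:1910.13137, 2019.

[13] Ò. Jordà. Estimation and inference of impulse responses by local projections. *American Economic Review*, 95(1), 2005.

[14] A. C. Lozano and V. Sindhwani. Block variable selection in multivariate regression and high-dimensional causal inference. In *NIPS*, 2010.

[15] L. Page, S. Brin, R. Motwani, and T. Winograd. The PageRank citation ranking: bringing order to the web. Technical report, Stanford Digital Libraries, 1998.

[16] C. Ravazzi, F. Dabbene, C. Lagoa, and A. V. Proskurnikov. Learning hidden influences in large-scale dynamical social networks: a data-driven sparsity-based approach. arXiv:2007.06713, 2020.

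[17] T. M. Roddenberry and S. Segarra. Blind inference of eigenvector centrality rankings. arXiv:2008.11330, 2020.

[18] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.
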